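\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Dimension Dependence of Sampling with Superlinear Gradients -- the Strongly Convex Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many evaluations of $u$ and $\nabla u$ are needed to sample from $e^{-u}$ on $\R^d$. Here $u$ is $1$-strongly convex, is minimized at the origin and satisfies $|\nabla u(x)|\le L(1+|x|)^l|x|$, with $L$ and $l$ fixed. Put $G=d^{(l+1)/(l+2)}$. Up to logarithmic factors, the optimal expected number of evaluations for $2$-Wasserstein error $\varepsilon$ is $\min\{G,G^2/\varepsilon^2\}$. The lower bound requires $L$ and $d$ large in terms of $l$, and $\varepsilon\le c\sqrt d$. The upper bound needs no warm start and is sublinear in $d$ for every $l$. It is attained by a kinetic algorithm at high accuracy and by a tamed Langevin algorithm at low accuracy. Under the stronger local Lipschitz condition of the taming literature, with exponent $l>0$, the lower bound becomes $\min\{d^{l/4},G,G^2/\varepsilon^2\}$. This still matches when $l\ge1+\sqrt5$, and when $l\ge2$ and $\varepsilon$ is of order $\sqrt d$. For $l<1+\sqrt5$ a gap remains in that class.
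\end{abstract}

\section{Introduction}
Consider the problem of drawing a sample from
\[
\pi(\mathrm dx)\propto e^{-u(x)}\,\mathrm dx,\qquad x\in\R^d,
\]
where $u$ is strongly convex and its gradient may grow like $|x|^{l+1}$. The Euler scheme for the Langevin equation can be unstable for such potentials, and the usual remedy is to tame the drift \cite{TULA}. Johnston, Lytras and Sabanis \cite{JLS} brought taming to kinetic Langevin dynamics. Later work improved the dependence on the accuracy \cite{LM} and allowed stochastic gradients \cite{WZ}.

In these kinetic results the power of $d$ increases with $l$. For a Lipschitz gradient and condition number $2$, on the other hand, $d^{o(1)}$ evaluations suffice at constant accuracy \cite{OAI}. This raises the question of how much of the difference is caused by superlinear growth, and how much by the algorithms.

This article shows that growth of order $l+1$ costs $d^{(l+1)/(l+2)}$ evaluations at constant accuracy, up to logarithms and for a large enough growth constant. The exponent has a geometric meaning. A typical sample has energy of order $d$, and the level set $\{u\le d\}$ contains a ball of radius $r\asymp d^{1/(l+2)}$. A particle with kinetic energy of order $d$, moving in a convex set of inradius $r$, receives from the boundary an impulse of order at most $d/r$ per unit time. The steepness of $u$ further out affects only logarithms.

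\medskip\noindent\textbf{Notation.}
We write $\mathcal L(X)$ for the law of $X$, and $W_2$, $\TV$, $\KL$ for the $2$-Wasserstein distance, the total variation distance and the relative entropy. Also $t_\pm=\max\{\pm t,0\}$, and $\|\cdot\|$ is the operator norm. Measures are identified with their densities. Unless stated otherwise, $c,C>0$ depend only on $l$ and $L$ and may change from line to line.

\section{Overview of the results}
\subsection{Assumptions and the query model}
Let $u\in C^2(\R^d)$ and $h=\nabla u$, with $u(0)=0$ and $h(0)=0$. Fix $l\ge0$ and $L\ge1$.

\begin{assumption}[strong convexity]\label{A1}
$\ip{h(x)-h(y)}{x-y}\ge|x-y|^2$ for all $x,y$.
\end{assumption}
\begin{assumption}[growth]\label{A2}
$|h(x)|\le L(1+|x|)^l|x|$ for all $x$.
\end{assumption}
\begin{assumption}[local Lipschitz continuity]\label{A3}
$|h(x)-h(y)|\le L(1+|x|+|y|)^l|x-y|$ for all $x,y$.
\end{assumption}

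Assumption \ref{A3} implies Assumption \ref{A2}. Assumptions \ref{A1} and \ref{A3} are those of \cite{JLS}, after a rescaling that absorbs the convexity constant and the temperature into $L$.

A \emph{query} at $x$ returns $(u(x),h(x))$. An algorithm knows $d,l,L$, is measurable, and may be adaptive and randomized. Its \emph{cost} on a class of potentials is the supremum over the class of its expected number of queries.

\begin{definition}
$Q_{\rm gr}(d,\varepsilon)$ is the infimum of the costs of algorithms whose output is within $\varepsilon$ of $\pi$ in $W_2$ for every $u$ satisfying Assumptions \ref{A1} and \ref{A2}. $Q_{\rm Lip}(d,\varepsilon)$ is defined likewise with Assumptions \ref{A1} and \ref{A3}. Throughout,
\[
G=d^{\frac{l+1}{l+2}}.
\]
\end{definition}

\subsection{Statement of the theorems}
\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold and let $0<\varepsilon\le1$. The bKMC algorithm of Section \ref{S5} makes at most $CG\log^4(2d/\varepsilon)$ queries in expectation. Its output $X$ satisfies $\TV(\mathcal L(X),\pi)\le\varepsilon$ and $W_2(\mathcal L(X),\pi)\le\varepsilon$.
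\end{theorem}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold and let $8\le\varepsilon\le\sqrt d$. The rTULA algorithm of Section \ref{S6} makes at most $CG^2\varepsilon^{-2}\log^2(2d)$ queries in expectation. Its output satisfies $W_2(\mathcal L(X),\pi)\le\varepsilon$.
\end{theorem}

\begin{theorem}\label{T3}
For each $l\ge0$ there are $L_0(l)$ and $d_0(l)$ such that, for $L\ge L_0$, $d\ge d_0$ and $0<\varepsilon\le10^{-6}\sqrt d$,
\[
Q_{\rm gr}(d,\varepsilon)\ge\frac{c}{\log d}\min\Big\{G,\frac{G^2}{\varepsilon^2}\Big\}.
\]
If $l>0$, then also
\[
Q_{\rm Lip}(d,\varepsilon)\ge\frac{c}{\log d}\min\Big\{d^{l/4},G,\frac{G^2}{\varepsilon^2}\Big\}.
\]
Here $c$ is absolute. The bounds for $\varepsilon=1$ also hold for algorithms with total variation error at most $1/3$.
\end{theorem}

Note that $Q_{\rm Lip}\le Q_{\rm gr}$. Moreover $G\le d^{l/4}$ when $l\ge1+\sqrt5$, and $G^2/d\le d^{l/4}$ when $l\ge2$. The three theorems therefore give the following.

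\begin{corollary}\label{C1}
In the range of Theorem \ref{T3}, up to powers of $\log(d/\min\{\varepsilon,1\})$:
\begin{enumerate}
\item $Q_{\rm gr}(d,\varepsilon)\asymp\min\{G,G^2/\varepsilon^2\}$ for every $l\ge0$;
\item $Q_{\rm Lip}(d,\varepsilon)\asymp\min\{G,G^2/\varepsilon^2\}$ for every $l\ge1+\sqrt5$;
\item $Q_{\rm Lip}(d,10^{-6}\sqrt d)\asymp d^{l/(l+2)}$ for every $l\ge2$.
\end{enumerate}
\end{corollary}

\begin{remark}
We do not determine $Q_{\rm Lip}(d,1)$ for $0<l<1+\sqrt5$. Its exponent lies between $l/4$ and $(l+1)/(l+2)$. In particular, the subpolynomial complexity of \cite{OAI} does not extend to any $l>0$ once $L\ge L_0(l)$.
\end{remark}

\begin{remark}
The total variation bound of Theorem \ref{T1} extends to potentials that satisfy Assumption \ref{A3} and have $\nabla^2u\succeq I$ only for $|x|\ge R$. The constant then also depends on $R$. Choose $\chi\in C^2$ with $\chi'(t)=(L(1+2R)^l+1)t$ on $[0,R]$, with $\chi'\ge0$ compactly supported, and with $\chi''\ge-1/2$. Then $u+\chi(|\cdot|)$ is $\frac12$-strongly convex. Sample from this potential and accept with probability $e^{\chi(|X|)-\max\chi}$, which is bounded below independently of $d$.
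\end{remark}

\subsection{Contributions and comparison with earlier work}
The constants in \cite{JLS} and \cite{WZ} are polynomial in $d$, with a degree that grows linearly in the growth order. The bounds of \cite{LM} are polynomial in the Lipschitz constant of the tamed drift, which is of order $d^{(l+2)/2}$ up to logarithms. All three are polynomial in $1/\varepsilon$. Theorem \ref{T1} uses a weaker regularity assumption, has exponent below $1$ for every $l$, and is polylogarithmic in $1/\varepsilon$. Unlike those schemes, our algorithms use values of $u$ as well as gradients.

For smooth potentials with condition number $\kappa$, $\tilde O(\sqrt\kappa\,d^{1/4})$ queries suffice from a warm start \cite{CCLZ,YGC}. Under Assumption \ref{A3} the condition number on the typical set can be $d^{l/2}$. Substituting this formally gives the exponent $(l+1)/4$, which is smaller than ours for $l<2$ and larger for $l>2$. The bounds for general log-concave sampling from function values \cite{LV,KV} are at least quadratic in $d$. Reflected kinetic dynamics has been analysed in $L^2$ in \cite{EL}, and with membership queries from a supplied initial sample in \cite{LPST}.

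Earlier query lower bounds \cite{CdDP,ZS} concern globally smooth potentials. The ill-conditioned Gaussians of \cite{CdDP} do not belong to our classes, because their curvature is already large at the origin. Theorem \ref{T3} needs a potential that is mild near the origin, is hard on the typical set, and does not reveal its structure in between.

Several ingredients are borrowed.
\begin{itemize}
\item The kinetic algorithm combines epigraph lifting \cite{Neal,KV}, a Gaussian auxiliary variable \cite{LST}, randomized Hamiltonian Monte Carlo \cite{BS}, and bouncy particle events \cite{BVD} with a resampled normal velocity \cite{MDS}.
\item Testing kinetic dynamics against an optimal transport map is Lu's idea \cite{Lu}. It was carried over to randomized Hamiltonian dynamics in \cite{MW,MSWW}. Proposition \ref{P1} is a version for a process with a wall that can be simulated exactly.
\item The tamed scheme is related to Renegar's radial reformulation \cite{Ren}, and its analysis follows \cite{DMM}.
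\item The hard potential uses a locally smoothed maximum of linear functions \cite{GN} and a radial term that hides it from distant queries, in the spirit of \cite{BJLLS}.
\end{itemize}

\section{Preliminary statements}
In Sections 3--6, Assumptions \ref{A1} and \ref{A2} are in force. They give $|x|^2/2\le u(x)\le L(1+|x|)^l|x|^2/2$. Hence
\begin{equation}\label{r}
u(x)\le d\quad\text{for }|x|\le r:=(2^lL)^{-1/2}d^{1/(l+2)}.
\end{equation}
Note that $c\le r\le\sqrt d$ and $d/r\le CG$.

\begin{lemma}\label{Lexp}
Let $W:\R^k\to(-\infty,\infty]$ be convex and attain its minimum, and let $Z$ have density proportional to $e^{-W}$. Then $\E e^{(W(Z)-\min W)/2}\le2^k$.
\end{lemma}
\begin{proof}
Assume $\min W=W(0)=0$. Then $W(z/2)\le W(z)/2$, so $\int e^{-W/2}\le2^k\int e^{-W}$.
\end{proof}

We use four known results. All measures in them have finite second moments.

\begin{theorem}\label{known}
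\begin{enumerate}
\item[(a)] \cite{FMW} If $Z$ has a log-concave density $e^{-W}$ on $\R^k$, then $\operatorname{Var}W(Z)\le k$.
\item[(b)] \cite{CE} Let $W:\R^k\to\R$ be convex and $\mu\propto e^{-W}$. Then
\[
\inf\E\big[W(Z')-W(Z)-\ip{\nabla W(Z)}{Z'-Z}\big]\le\KL(\rho|\mu),
\]
where the infimum is over couplings of $Z\sim\mu$ and $Z'\sim\rho$. In particular $W_2^2(\rho,\mu)\le2\KL(\rho|\mu)$ if $W$ is $1$-strongly convex.
\item[(c)] \cite{Bre,McC} For densities $\rho,\nu$ there is a convex $\varphi$ whose gradient transports $\rho$ to $\nu$ optimally. Its Alexandrov Hessian satisfies $\rho=\nu(\nabla\varphi)\det\nabla^2\varphi$, $\rho$-almost everywhere.
\item[(d)] \cite[Lemma 5]{DMM} If $\rho'=\rho*\mathcal N(0,2\gamma I)$ and $\nu$ has finite entropy, then
\[
W_2^2(\rho',\nu)\le W_2^2(\rho,\nu)-2\gamma\Big(\int\rho'\log\rho'-\int\nu\log\nu\Big).
\]
\end{enumerate}
\end{theorem}

\section{Lifting the target to the epigraph}\label{S4}
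Fix a tolerance $0<\delta\le c$ and set
\[
n=d+1,\qquad\Lambda=\log(2d/\delta),\qquad a=\sqrt{32(n+\Lambda)}.
\]
For $z=(x,s)\in\R^d\times\R$ let $g(z)=u(x)-as$ and $K=\{g\le0\}$. The set $K$ is convex, and $s\ge0$ on it. The measure $\hat\pi\propto e^{-as}\mathbf 1_K$ has $x$-marginal $\pi$. It has no curvature in $s$, so we work with
\[
\nu_b\propto e^{-bs-s^2/2}\mathbf 1_K,\qquad b\in\R.
\]

\begin{definition}[outer chain]\label{outer}
Put $b_0=a$. Given $b_k$, draw $(X_k,S_k)\sim\nu_{b_k}$ and an independent $\xi_k\sim\mathcal N(0,1)$. Let $b_{k+1}$ be the projection of $a-S_k-\xi_k$ onto $[a/2,2a]$.
\end{definition}

\begin{lemma}\label{Louter}
$\TV(\mathcal L(X_k),\pi)\le2^{-k}a+3(k+1)\delta$.
\end{lemma}
\begin{proof}
Let $(X,S)\sim\hat\pi$ and $b=a-S-\xi$. The conditional law of $(X,S)$ given $b$ is $\nu_b$. So the chain without projection, started from this $b$, has $X_k\sim\pi$ for all $k$. By Lemma \ref{Lexp}, each of its values $b_j$ lies outside $[a/2,2a]$ with probability at most
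\[
P(S>a/4)+P(|\xi|>a/4)\le2^ne^{-a^2/8}+2e^{-a^2/32}\le3\delta .
\]
Except with probability $3(k+1)\delta$, it therefore agrees up to time $k$ with a projected chain $(b_j')$ started in $[a/2,2a]$.

For $b\ge a/2$ the function $bs+s^2/2$ has slope at least $a/2$ on $s\ge0$. Theorem \ref{known}(a) gives $\operatorname{Var}_{\nu_b}S\le4n/a^2\le1/2$. The law of $S$ is stochastically decreasing in $b$, and $\partial_b\E_{\nu_b}S=-\operatorname{Var}_{\nu_b}S$. The monotone coupling with common $\xi_j$ thus gives $\E|b_k-b_k'|\le2^{-k}a$. Finally $\partial_b\nu_b=-(s-\E_{\nu_b}S)\nu_b$, so $\TV(\nu_b,\nu_{b'})\le|b-b'|$.
\end{proof}

\section{Sampling with the bKMC algorithm}\label{S5}
Fix $b\in[a/2,2a]$ and write $\nu=\nu_b$. Let $B=C_1d\Lambda$, with $C_1$ large, and $M=(B/\delta)^8$. Define
\[
V(s)=bs+\tfrac12s_+^2,\quad\Phi=Mg_+,\quad W=V+\Phi,\quad\mu\propto e^{-W},\quad\Pi=\mu\otimes\mathcal N(0,I_n).
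\]
Then $V'\ge a/2$ and $\nu=\mu(\cdot\,|K)$. The gradient $\nabla g=(h,-a)$ never vanishes. Put
\[
\nn=\nabla g/|\nabla g|,\qquad\lambda^\pm(z,v)=M\mathbf 1_{\{g(z)>0\}}\ip{\nabla g(z)}{v}_\pm .
\]

\begin{definition}[bouncing process]
The process $(z_t,v_t)$ follows the \emph{flight} equations
\[
\dot z=v,\qquad\dot v=-V'(s)e_n
\]
and \emph{bounces} at rate $\lambda^+$. At a bounce, $v$ is replaced by $v-(\ip v\nn+R)\nn$, where $R$ is independent with density $te^{-t^2/2}$ on $t>0$.

The kernel $P$ acts on positions. It draws $v_0\sim\mathcal N(0,I_n)$ and $\tau\sim\mathrm{Exp}(1)$ independently, and returns $z_\tau$.
\end{definition}

Flights are explicit and use no queries. Along a flight, $x$ is affine in time and $\ddot s\le-a/2$. Hence
\begin{equation}\label{conv}
\frac{\mathrm d^2}{\mathrm dt^2}g(z_t)\ge\frac{a^2}2 .
\end{equation}
In particular, $\lambda^+$ is nondecreasing along a flight.

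Let $z^\circ=(0,d/a+r)$ and let $\rho_0$ be uniform on the ball of radius $r$ around $z^\circ$. By \eqref{r} this ball lies in $K$, and $s\le a$ on it.

The \emph{bouncing kinetic Monte Carlo} algorithm (bKMC) runs $\lceil C\Lambda\rceil$ steps of the outer chain and returns the last $X_k$. Each draw from $\nu_b$ is replaced by a draw from $\rho_0P^j$ with $j=\lceil C\Lambda\rceil$. If $|z_t|+|v_t|$ ever exceeds $B/\delta$, the algorithm stops and returns $0$. The statements below concern the process without this stopping rule. Their proofs are in Appendix \ref{AppA}.

\subsection{Moment bounds (bKMC)}
Call a law $\rho$ \emph{admissible} if $\rho\le e^B\mu$.

\begin{lemma}\label{Linv}
Started from $\Pi$, the process does not explode and is stationary. Consequently $P$ preserves admissibility.
\end{lemma}

\begin{lemma}\label{Lmom}
The law $\rho_0$ is admissible. Under any probability law bounded by $e^B\Pi$,
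\[
\E\big[|z|^4+|v|^4+\Phi^2\big]\le CB^2,\qquad\E(as_-)^2\le C\delta^2 .
\]
\end{lemma}

The next identity yields both the cost and the convergence rate. Let $\iota=\lambda^+\cdot(\ip v\nn+\sqrt{\pi/2})$ be the mean impulse per unit time. Note that $\iota\ge\lambda^+$.

\begin{lemma}\label{Lid}
Let $z_0$ have an admissible law, and let $\psi\in C^2$ have polynomially bounded derivatives. Then
\begin{equation}\label{id}
\E\psi(z_\tau)-\E\psi(z_0)=\E\Big[\ip{v}{\nabla^2\psi\,v}-V'\partial_s\psi-\iota\ip{\nabla\psi}{\nn}\Big](z_\tau,v_\tau).
\end{equation}
\end{lemma}

\begin{lemma}\label{Lb}
Let $z_0$ have an admissible law $\rho$. Then $\E\iota(z_\tau,v_\tau)\le CB/r$, and the expected number of bounces in $[0,\tau]$ is at most $CB/r$. Moreover $(\rho P)(K^c)\le C\delta^4B^{-3}$.
\end{lemma}

\subsection{Convergence of the bKMC algorithm}
Write $H(\rho)=\KL(\rho|\mu)$ and $w(\rho)=\frac12W_2^2(\rho,\nu)$.

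\begin{proposition}\label{P1}
For admissible $\rho$,
\[
w(\rho P)+3H(\rho P)\le w(\rho)+2H(\rho)+C\delta^2 .
\]
\end{proposition}

\begin{lemma}\label{Ltal}
For admissible $\rho$, $w(\rho)\le4H(\rho)+C\delta^2$.
\end{lemma}

\begin{lemma}\label{Lsim}
Consider a flight of duration at most $1$ from a state with $|z|+|v|\le B/\delta$. Its first bounce time, or the absence of a bounce, can be sampled exactly with at most $C\Lambda$ queries in expectation.
\end{lemma}

\section{Sampling with the rTULA algorithm}\label{S6}
As in \cite{JLS}, only the part of the drift that remains after removing a linear term is tamed. Let $f=u-|\cdot|^2/2$. It is convex and nonnegative, with $f(0)=0$.

\begin{definition}
Let $\tilde f$ be the supremum of all affine functions $A\le f$ with $A(0)\ge-2d$. Put $\tilde u=|\cdot|^2/2+\tilde f$ and $\tilde\pi\propto e^{-\tilde u}$.
\end{definition}

Then $\tilde f$ is convex and $0\le\tilde f\le f$.

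\begin{lemma}\label{Ltame}
$W_2(\pi,\tilde\pi)\le2$. For each $x$, one can compute with $C\log(2+|x|)$ queries a vector $f_{\rm tam}(x)$ such that $|f_{\rm tam}(x)|\le3d/r$ and
\[
\tilde f(y)\ge\tilde f(x)+\ip{f_{\rm tam}(x)}{y-x}-1\qquad\text{for all }y .
\]
\end{lemma}

The \emph{radially tamed unadjusted Langevin algorithm} (rTULA) starts at $X_0=0$ and iterates
\[
Y_k=X_k+\sqrt{2\gamma}\,\xi_k,\qquad X_{k+1}=Y_k-\gamma\big(Y_k+f_{\rm tam}(Y_k)\big),
\]
with independent $\xi_k\sim\mathcal N(0,I_d)$. It uses $\gamma=c\varepsilon^2/G^2$ and stops after $\lceil C\gamma^{-1}\log(2d)\rceil$ steps. Lemma \ref{Ltame} and Theorem \ref{T2} are proved in Appendix \ref{AppB}.

\section{A family of hard potentials}\label{S7}
Let $U_i$ be independent, with a smooth even density that is bounded by $1$ and supported in $[-1,1]$. Define
\[
\mathsf M_\sigma(t_1,\dots,t_k)=\E\max_i(t_i+\sigma U_i).
\]
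This function is smooth and convex, and its gradient is a probability vector. It lies between $\max_it_i$ and $\max_it_i+\sigma$, and it is the identity when $k=1$. Coordinates with $t_i<\max_jt_j-2\sigma$ can be deleted without changing it locally. Its Hessian has diagonal entries at most $1/\sigma$, nonpositive off-diagonal entries and zero row sums. Hence $\|\nabla^2\mathsf M_\sigma\|\le2/\sigma$.

Let $N^*$ be the minimum appearing in the relevant bound of Theorem \ref{T3}. Set
\[
N=\lfloor10^{-10}N^*\rfloor,\quad\varrho=200\max\{1,\varepsilon/\sqrt N\},\quad\Gamma=N\varrho,\quad r_0=d^{1/(l+2)},\quad\sigma=\frac{\varrho}{64N},\quad\Delta=\frac d{200}.
\]
In the range of Theorem \ref{T3},
\begin{equation}\label{par}
20\le N\le10^{-10}d,\qquad\Gamma\le G/200,\qquad\Gamma r_0\le d/200,\qquad N\varrho^2\le d/200 .
\end{equation}

Split $x=(y,y')\in\R^{d_1}\times\R^{d-d_1}$ with $d_1=\lceil d/2\rceil$. For $i\le N$, draw independently $\theta_i\sim\mathcal N(0,I_{d_1}/d_1)$ and $\zeta_i$ uniform on $[0,\varrho/64]$. Let $\mathcal G$ be the event that the matrix with rows $\theta_i$ has all $N$ singular values in $[1/2,2]$. For large $d$, $P(\mathcal G)\ge1/2$ by \cite[Theorem II.13]{DS}. Define
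\begin{align*}
F_0(x)&=\Gamma\Big[\Big(r_0^3+\sum_i(\ip{\theta_i}{y}-r_0)_+^3\Big)^{1/3}-r_0\Big],\\
F_1(x)&=\Gamma m(y)+|y'|^2-d/12,\qquad m(y)=\mathsf M_\sigma\big((\ip{\theta_i}{y}+\zeta_i)_{i\le N}\big),\\
F_2(x)&=(2+\Gamma/\sqrt d)(|x|^2-4d),
\end{align*}
and
\begin{equation}\label{hard}
u(x)=\tfrac12|x|^2+\mathsf M_\Delta\big(F_0(x),F_1(x),F_2(x)\big).
\end{equation}

The branch $F_1$ is the hard one. It dominates on the typical set because $|y'|^2$ is of order $d$ there. Near the origin it is covered by $F_0$, which has small curvature and involves $\theta_i$ only at points already well aligned with $\theta_i$. The branch $F_2$ covers both at large distances.

\begin{lemma}\label{Lclass}
On $\mathcal G$, the potential \eqref{hard} is $C^2$, has $u(0)=0$ and $h(0)=0$, and satisfies Assumptions \ref{A1} and \ref{A2} with a constant $L_0(l)$. If $N\le d^{l/4}$, it also satisfies Assumption \ref{A3}. Near every $x$ with $|x|\ge4\sqrt d$ it equals $|x|^2/2+F_2$.
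\end{lemma}

Consider the sets
\begin{align*}
S_0&=\{x:|x|\le\sqrt d,\ \ip{\theta_i}{y}\le-\varrho/16\text{ for all }i\},\\
S&=\{x:|x|\le2\sqrt d,\ \ip{\theta_i}{y}\le-\varrho/32\text{ for at least }3N/4\text{ indices }i\}.
\end{align*}

\begin{lemma}\label{Ltarget}
On $\mathcal G$, for large $d$, $\pi(S_0)\ge3/4$.
\end{lemma}

\begin{lemma}\label{Lalg}
Let $\hat x$ be the output of an algorithm that always makes at most $N/(60+4\log N)$ queries. Then $P(\mathcal G\cap\{\hat x\in S\})\le e^{-N/4}$.
\end{lemma}

These lemmas and Theorem \ref{T3} are proved in Appendix \ref{AppC}.

\appendix
\section{Proofs of Section \ref{S5}}\label{AppA}
Since $\tau$ is an independent standard exponential variable,
\begin{equation}\label{occ}
\E\int_0^\tau F(z_t,v_t)\,\mathrm dt=\E F(z_\tau,v_\tau)
\end{equation}
for nonnegative or integrable $F$. Also, by convexity of $g$,
\begin{equation}\label{sep}
\ip{\nn(z)}{z-z'}\ge0\qquad\text{if }g(z)>0\text{ and }z'\in K .
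\end{equation}

\begin{proof}[Proof of Lemma \ref{Linv}]
The flight flow $\phi_t$ preserves Lebesgue measure and $V+|v|^2/2$. Along it, $\dot\Phi=\lambda^+-\lambda^-$ at almost every time. Let $P^0_t$ be the flow killed at rate $\lambda^+$. For $F\ge0$, the measure $(F\Pi)P^0_t$ therefore has $\Pi$-density
\[
(F\circ\phi_{-t})\exp\Big(-\int_0^t\lambda^-\circ\phi_{-t'}\,\mathrm dt'\Big).
\]
Taking $F=1$ and $F=\lambda^-$ gives
\[
\Pi=\Pi P^0_t+\int_0^t(\lambda^-\Pi)P^0_{t'}\,\mathrm dt'.
\]
By the choice of the law of $R$, the bounce kernel $J$ satisfies $(\lambda^+\Pi)J=\lambda^-\Pi$.

Let $\Pi^k_t$ be the law at time $t$, restricted to paths with at most $k$ bounces. Decomposing at the last bounce,
\[
\Pi^{k+1}_t=\Pi P^0_t+\int_0^t(\lambda^+\Pi^k_{t-t'})JP^0_{t'}\,\mathrm dt' .
\]
By induction, $\Pi^k_t\le\Pi$ for all $k$. The expected number of bounces up to time $t$ is then at most $t\int\lambda^+\mathrm d\Pi$, which is finite by Assumption \ref{A2}. So there is no explosion. The law at time $t$ is a probability measure bounded by $\Pi$, and hence equals $\Pi$.
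\end{proof}

\begin{proof}[Proof of Lemma \ref{Lmom}]
For $s\ge0$ we have $as\ge|x|^2/2-\Phi/M$, so $W\ge|x|^2/4+s^2/2+\Phi/2$. For $s<0$ we have $\Phi=M(u+as_-)$ and $V\ge-2as_-$, so $W\ge\Phi/2$. In both cases
\begin{equation}\label{coer}
\Phi\le2W,\qquad|x|^2+s_+^2\le4W,\qquad as_-\le2W/M .
\end{equation}
The same bounds show that $\min W=W(0)=0$ and $\int e^{-W}\le C^n$.

The support of $\rho_0$ has volume at least $(r/\sqrt n)^n$, and $W\le3a^2$ on it. Hence $\log(\rho_0/\mu)\le3a^2+Cn\log(2n)\le B$ for $C_1$ large.

Let $\mathcal E=W+|v|^2/2$. Under a law bounded by $e^B\Pi$, Lemma \ref{Lexp} gives $\E e^{\mathcal E/2}\le e^B4^n$. Thus $\E\mathcal E^k\le CB^k$ for $k\le4$. Now apply \eqref{coer}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lid}]
The law at every time is bounded by $e^B\Pi$. So all terms below are integrable uniformly in time, and Dynkin's formula applies. Applied to $\psi$, together with \eqref{occ}, it gives
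\[
\E\psi(z_\tau)-\E\psi(z_0)=\E\ip{\nabla\psi(z_\tau)}{v_\tau}.
\]
Apply it again to $\ip{\nabla\psi(z)}{v}$, which has mean zero at time $0$. Since $\E R=\sqrt{\pi/2}$, the generator maps this function to the bracket in \eqref{id}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lb}]
Take $\psi=|z-z^\circ|^2/2$ in \eqref{id}. Where $\iota>0$, \eqref{sep} with $z'=z^\circ+r\nn$ gives $\ip{\nabla\psi}{\nn}\ge r$. Also $-V'\partial_s\psi\le3a(a+s_-)$. By Lemma \ref{Lmom},
\[
r\,\E\iota\le\E\psi(z_0)+\E|v_\tau|^2+3a^2+3\E(as_-)\le CB .
\]
Let $N_b$ be the number of bounces. By \eqref{occ}, $\E N_b=\E\lambda^+(z_\tau,v_\tau)\le CB/r$.

By \eqref{conv}, the time a flight spends outside $K$ consists of at most two intervals on which $g$ is monotone. On such an interval of length $t$, the function $\Phi$ changes by an amount $D\ge Ma^2t^2/4$. Hence $t\le(1+D)/\sqrt M$. The total variation of $\Phi(z_t)$ on $[0,\tau]$ is at most $\Phi(z_0)+2\int_0^\tau\lambda^+\mathrm dt$. Summing over flights and using \eqref{occ},
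\[
(\rho P)(K^c)\le M^{-1/2}\big(2+4\E N_b+\E\Phi(z_0)\big)\le CBM^{-1/2}=C\delta^4B^{-3}.\qedhere
\]
\end{proof}

Since $\mu P=\mu$, the last bound also holds for $\mu(K^c)$. Couple $\mu$ with $\nu$ by resampling only on $K^c$. Lemma \ref{Lmom} and the Cauchy--Schwarz inequality then give, for admissible $\rho$,
\begin{equation}\label{small}
\E_{\rho P}\Phi-\log\mu(K)+W_2^2(\mu,\nu)\le C\delta^2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{P1}]
Put $\rho'=\rho P$. Let $H_v$ be the mean relative entropy of $\mathcal L(v_\tau|z_\tau)$ with respect to $\mathcal N(0,I_n)$. The chain rule, data processing and Lemma \ref{Linv} give
\begin{equation}\label{dp}
H(\rho')+H_v\le H(\rho).
\end{equation}

Let $K_j=K\cap\{|z|\le j\}$, $\nu^j=\mu(\cdot\,|K_j)$ and $w_j=\frac12W_2^2(\cdot,\nu^j)$. Let $\nabla\varphi$ transport $\rho'$ to $\nu^j$, as in Theorem \ref{known}(c). Replacing $\varphi$ by $\sup_{z'\in K_j}(\ip{\cdot}{z'}-\varphi^*(z'))$, we may assume that $\varphi$ is finite on $\R^n$ with all subgradients in $K_j$.

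The function $\psi=|z|^2/2-\varphi$ is an optimal Kantorovich potential for $(\rho',\nu^j)$ and a feasible one for $(\rho,\nu^j)$. Therefore
\[
w_j(\rho')-w_j(\rho)\le\E\psi(z_\tau)-\E\psi(z_0).
\]

Apply \eqref{id} with $\varphi$ replaced by a mollification. The mollified gradient still takes values in the convex set $K_j$. By \eqref{sep}, the term $-\iota\ip{\nabla\psi}{\nn}$ is then nonpositive, and we drop it. Now remove the mollification. The Hessians are nonnegative and converge almost everywhere to the Alexandrov Hessian, so Fatou's lemma applies to them. The other terms converge by domination. Using the convexity of $V$, we obtain
\begin{equation}\label{main}
w_j(\rho')-w_j(\rho)\le\E\Big[|v|^2-\ip{v}{\nabla^2\varphi\,v}+V(\partial_s\varphi)-V(s)\Big](z_\tau,v_\tau).
\end{equation}

Let $\Theta=\E[v_\tau v_\tau^{\top}|z_\tau]$. Centred Gaussians maximize entropy for given second moments, so
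\[
\E[\tr\Theta-n-\log\det\Theta]\le2H_v .
\]
The inequality $t\ge1+\log t$, applied to eigenvalues, gives
\[
\tr(\Theta\nabla^2\varphi)\ge n+\log\det\Theta+\log\det\nabla^2\varphi .
\]
Hence the first two terms in \eqref{main} contribute at most $2H_v-\E\log\det\nabla^2\varphi$. By Theorem \ref{known}(c),
\[
\log\det\nabla^2\varphi=\log\rho'+V(\partial_s\varphi)+\log\int_{K_j}e^{-V}.
\]
Substituting in \eqref{main},
\[
w_j(\rho')-w_j(\rho)\le2H_v-H(\rho')+\E_{\rho'}\Phi-\log\mu(K_j).
\]
Let $j\to\infty$ and use \eqref{dp} and \eqref{small}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Ltal}]
Use the volume-preserving coordinates $(x,e)$, where $e=s-|x|^2/(2a)$. In them,
\[
W=V\big(e+|x|^2/(2a)\big)+M\big(u(x)-|x|^2/2-ae\big)_+ .
\]
Both terms are convex. The Bregman divergence of the first term between two points equals
\[
V(s')-V(s)-V'(s)(s'-s)+\frac{V'(s)}{2a}|x'-x|^2\ \ge\ \tfrac12(s'_+-s_+)^2+\tfrac14|x'-x|^2 .
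\]
By Theorem \ref{known}(b), the laws of $(x,s_+)$ under $\rho$ and $\mu$ are within $2\sqrt{H(\rho)}$ in $W_2$. The bound on $s_-$ in Lemma \ref{Lmom} and \eqref{small} then give $W_2(\rho,\nu)\le2\sqrt{H(\rho)}+C\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lsim}]
Write $\lambda(t)$ for the rate along the flight. It is nondecreasing, and each value costs one query. Process a time interval $I$ with right endpoint $t_I$ as follows, starting from the whole interval.
\begin{itemize}
\item If $|I|\lambda(t_I)\le1$, use Poisson thinning on $I$ with the bound $\lambda(t_I)$. This needs at most one further query in expectation.
\item Otherwise split $I$ in half. Process the left half, and then the right half if no bounce has occurred.
\end{itemize}
This samples the first bounce exactly. By Assumption \ref{A2}, $\lambda\le CM(B/\delta)^{l+2}$ on the flight, so the recursion has depth at most $C\Lambda$.

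At a fixed depth, the intervals with $|I|\lambda(t_I)>1$ are consecutive, say $I_0,I_1,\dots$. By monotonicity, $\int_{I_k}\lambda>1$ for $k\ge1$. Hence $I_k$ is visited with probability at most $e^{-(k-1)}$. So fewer than three intervals are split at each depth, in expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\mathcal F=w+2H$. Lemma \ref{Ltal} gives $\mathcal F\le6H+C\delta^2$. Proposition \ref{P1} then gives
\[
\tfrac76\mathcal F(\rho P)\le\mathcal F(\rho)+C\delta^2 .
\]
Since $\mathcal F(\rho_0)\le CB$, we get $H(\rho_0P^j)\le C\delta^2$ for $j=\lceil C\Lambda\rceil$. By Pinsker's inequality and \eqref{small}, $\TV(\rho_0P^j,\nu_b)\le C\delta$, uniformly in $b\in[a/2,2a]$.

In one application of $P$, \eqref{occ} and Lemmas \ref{Lmom} and \ref{Lb} give
\[
\E\sup_{t\le\tau}(|z_t|+|v_t|)\le\E(|z_0|+|v_0|)+\E\big[|v|+V'+\iota\big](z_\tau,v_\tau)\le CB .
\]
So each application triggers the stopping rule with probability at most $C\delta$. There are at most $C\Lambda^2$ applications. With Lemma \ref{Louter}, this yields $\TV(\mathcal L(X),\pi)\le C\Lambda^2\delta$.

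Both laws have fourth moments at most $CB^2$. A maximal coupling therefore gives $W_2^2(\mathcal L(X),\pi)\le CB\Lambda\sqrt\delta$. Choose $\delta=c(\varepsilon/2d)^5$. Then both errors are at most $\varepsilon$, and $\Lambda\le C\log(2d/\varepsilon)$.

Finally, one application of $P$ consists of at most $N_b+\tau+1$ flights of duration at most $1$. By Lemmas \ref{Lb} and \ref{Lsim}, it costs at most $C\Lambda B/r\le CG\Lambda^2$ queries in expectation. The total is at most $CG\Lambda^4$.
\end{proof}

\section{Proofs of Section \ref{S6}}\label{AppB}
\begin{proof}[Proof of Lemma \ref{Ltame}]
Call an affine $A\le f$ with $A(0)\ge-2d$ \emph{allowed}. By \eqref{r}, $r|\nabla A|+A(0)\le d$, so $|\nabla A|\le3d/r$. For $t\in(0,1]$, every affine function satisfies $tA(x)=A(tx)-(1-t)A(0)$. Hence
\begin{equation}\label{rad}
\tilde f(x)\le t^{-1}\big(f(tx)+2d(1-t)\big).
\end{equation}

Let $A_t$ be the tangent to $f$ at $tx$. Then $A_0=0$, and $A_t(0)$ is continuous in $t$. If $A_1(0)\ge-2d$, equality holds in \eqref{rad} at $t=1$. Otherwise it holds at a $t$ with $A_t(0)=-2d$. In either case,
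\[
\tilde u(x)\ge u(tx)+2d(1/t-1)\qquad\text{for some }t\in(0,1].
\]
Let $k=\lfloor d(1/t-1)\rfloor$. Since $u$ increases along rays, $\tilde u(x)\ge u\big(x/(1+\frac{k+1}d)\big)+2k$. Summing over the possible $k$,
\[
\int e^{-\tilde u}\le\sum_{k\ge0}e^{-2k}\Big(1+\frac{k+1}d\Big)^d\int e^{-u}\le5\int e^{-u}.
\]
As $\tilde u\le u$, it follows that $\pi\le5\tilde\pi$. Theorem \ref{known}(b) gives $W_2^2(\pi,\tilde\pi)\le2\log5\le4$.

It remains to find an allowed $A$ with $A(x)\ge\tilde f(x)-1$, and to set $f_{\rm tam}(x)=\nabla A$. If $A_1$ is allowed, take $A=A_1$. Otherwise let $D=(L+1)(1+|x|)^{l+2}$, which bounds $|\ip{\nabla f(tx)}{x}|$ for $t\in[0,1]$. Bisection finds, with $C\log(2+|x|)$ queries, numbers $t_1<t_2$ such that
\[
A_{t_1}(0)\ge-2d>A_{t_2}(0),\qquad t_2-t_1\le1/(2D^2).
\]
Let $A$ be the convex combination of $A_{t_1}$ and $A_{t_2}$ with $A(0)=-2d$. From $2d<-A_{t_2}(0)\le t_2D$ we get $1/t_2\le D$. By \eqref{rad},
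\[
\tilde f(x)-A(x)\le t_2^{-1}\big(f(t_2x)-A(t_2x)\big)\le2D^2(t_2-t_1)\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $p_k=W_2^2(\mathcal L(X_k),\tilde\pi)$ and $q_k=W_2^2(\mathcal L(Y_k),\tilde\pi)$. Let $\tilde h_k=Y_k+f_{\rm tam}(Y_k)$, and let $Y^*\sim\tilde\pi$ be optimally coupled with $Y_k$. By Lemma \ref{Ltame},
\[
\ip{\tilde h_k}{Y_k-Y^*}\ge\tilde u(Y_k)-\tilde u(Y^*)+\tfrac12|Y_k-Y^*|^2-1 .
\]
Expanding $|Y_k-\gamma\tilde h_k-Y^*|^2$ gives
\[
p_{k+1}\le q_k-\gamma q_k-2\gamma\,\E[\tilde u(Y_k)-\tilde u(Y^*)]+2\gamma+\gamma^2\E|\tilde h_k|^2 .
\]
Bound the first $q_k$ by Theorem \ref{known}(d). The energy and entropy terms add up to $-2\gamma\KL(\mathcal L(Y_k)|\tilde\pi)\le0$. Thus
\[
p_{k+1}\le p_k-\gamma q_k+2\gamma+\gamma^2\E|\tilde h_k|^2 .
\]

The function $\tilde u$ is $1$-strongly convex and minimized at $0$, so $\E|Y^*|^2\le d\le G^2$. Hence $\E|\tilde h_k|^2\le4q_k+CG^2$. For $\gamma\le1/8$ we also have
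\[
p_{k+1}\le2q_k+2\gamma^2\E|\tilde h_k|^2\le3q_k+C\gamma^2G^2 .
\]
Combining these bounds, $(1+\gamma/6)p_{k+1}\le p_k+2\gamma+C\gamma^2G^2$. Therefore
\[
p_k\le(1+\gamma/6)^{-k}d+12+C\gamma G^2 .
\]
With the stated parameters, the last iterate has $p_k\le13+\varepsilon^2/16$. Its distance from $\pi$ is at most $2+\sqrt{p_k}\le\varepsilon$. Finally $\E|Y_k|^2\le Cd$, so each step costs at most $C\log(2d)$ queries in expectation.
\end{proof}

\section{Proofs of Section \ref{S7}}\label{AppC}
In this appendix, constants depend only on $l$.

\begin{proof}[Proof of Lemma \ref{Lclass}]
Each $F_j$ is convex and $C^2$. For $F_0$, note that it is built from the $\ell_3$-norm of a vector of nonnegative convex functions, one of which is the constant $r_0$. Thus $u\in C^2$ and Assumption \ref{A1} holds. On $\mathcal G$,
\[
\Gamma\big(\max_i\ip{\theta_i}{y}-2r_0\big)_+\le F_0\le2\Gamma|x|,\qquad|\nabla F_0|\le2\Gamma,\qquad\|\nabla^2F_0\|\le8\Gamma/r_0\le r_0^l ,
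\]
where we used $G=r_0^{l+1}$. Also $F_0=0$ for $|x|\le r_0/2$. We treat three regions.

\emph{The region $|x|\le\sqrt d/10$.} By \eqref{par},
\[
F_1-F_0\le2\Gamma r_0+N\varrho^2/32+d/100-d/12<-2\Delta,
\]
and $F_2\le-7d$. So $u=|x|^2/2+F_0$ here. This gives $u(0)=0$, $h(0)=0$ and $\|\nabla^2u(x)\|\le1+(2|x|)^l$. Assumption \ref{A2} follows in this region by integration.

\emph{The region $|x|\ge4\sqrt d$.} Here $F_2\ge\frac32|x|^2+3\Gamma|x|$, while $F_0,F_1\le|x|^2+2\Gamma|x|$. So $u=|x|^2/2+F_2$ near every such point. Since $\Gamma/\sqrt d\le d^{l/2}$, we have $\|\nabla^2u\|\le Cd^{l/2}$ and $|h(x)|\le Cd^{l/2}|x|$.

\emph{The region in between.} Here $|\nabla F_j|\le C(\Gamma+\sqrt d)$ for each $j$, so again $|h(x)|\le Cd^{l/2}|x|$. Moreover,
\[
\|\nabla^2u\|\le1+\max_j\|\nabla^2F_j\|+\frac2\Delta\sum_j|\nabla F_j|^2\le C\Big(d^{l/2}+\frac\Gamma\sigma+\frac{\Gamma^2}d\Big)\le C(d^{l/2}+N^2),
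\]
because $\Gamma/\sigma=64N^2$ and $\Gamma^2/d\le N$.

In the last two regions $d^{l/2}\le(10|x|)^l$. This proves Assumption \ref{A2}. If $N\le d^{l/4}$, then $\|\nabla^2u(x)\|\le C(1+|x|)^l$ everywhere, which gives Assumption \ref{A3}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Ltarget}]
Let $u_1=|x|^2/2+F_1\le u$ and $\pi_1\propto e^{-u_1}$. Write $y=y_\parallel+y_\perp$, with $y_\parallel$ in the span of the $\theta_i$. Under $\pi_1$, $y_\perp$ is standard Gaussian and $y'\sim\mathcal N(0,I/3)$. The component $y_\parallel$ has the $N$-dimensional potential
\[
\Psi=|y_\parallel|^2/2+\Gamma m(y_\parallel).
\]

On $\mathcal G$, the span contains a point of norm at most $\varrho\sqrt N/2$ at which $\ip{\theta_i}{y}=-\varrho/4$ for all $i$. Hence
\[
\min\Psi\le N\varrho^2\big(\tfrac18-\tfrac14+\tfrac1{32}\big)=-\tfrac3{32}N\varrho^2 .
\]
By Lemma \ref{Lexp}, $\Psi\le-N\varrho^2/16$ except with probability $2^Ne^{-N\varrho^2/64}$. In that case $\max_i\ip{\theta_i}{y}\le m\le-\varrho/16$. The maximum is at least the average, so also
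\[
\tfrac12|y_\parallel|^2\le-\Gamma m\le2\varrho\sqrt N\,|y_\parallel| .
\]
This gives $|y_\parallel|^2\le16N\varrho^2\le0.08\,d$ and $\Gamma m\ge-8N\varrho^2\ge-0.04\,d$.

For large $d$, with $\pi_1$-probability at least $3/4$, these bounds hold together with $d/7\le|y'|^2\le d/5$ and $|y_\perp|^2\le0.6\,d$. Such points lie in $S_0$. They have $F_0=0$, $F_2<0$ and $F_1>2\Delta$, so $u=u_1$ at them. Since $\int e^{-u}\le\int e^{-u_1}$, their $\pi$-measure is also at least $3/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lalg}]
Fix the random seed. By adding dummy queries, assume that there are exactly $T\le N/(60+4\log N)$ of them.

The \emph{leader} of a query $x$ is the first index that maximizes $\ip{\theta_i}{y}+\zeta_i$. Call an index $i$ \emph{relevant} to $x$ if $|x|<4\sqrt d$ and
\begin{equation}\label{rel}
\ip{\theta_i}{y}+\zeta_i\text{ is within }2\sigma\text{ of the leader's value,}\quad\text{or}\quad\ip{\theta_i}{y}\ge r_0 .
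\end{equation}
On $\mathcal G$, the answer to a query with $|x|\ge4\sqrt d$ is known in advance. The answer to any other query is unchanged if \eqref{hard} is formed from any set of indices that contains the relevant ones.

The \emph{record} of a run is $(i_j,E_j)_{j\le T}$. Here $i_j$ is the leader of query $j$, and $E_j$ is the set of its other relevant indices that have not appeared earlier in the record.

Fix a possible record. Consider the simulated run in which far queries receive the known answer, and every other query $j$ is answered using only the indices recorded up to step $j$. On $\mathcal G$, if the true record is the fixed one, the simulated run coincides with the true run.

In the simulated run, query $j$ depends only on the pairs $(\theta_i,\zeta_i)$ recorded before step $j$. Condition on these and on the pair of $i_j$. The pairs with $i\in E_j$ are still independent with their original laws. If $|x|<4\sqrt d$, then $\ip{\theta_i}{y}$ has variance at most $32$. So each $i\in E_j$ is relevant, with $i_j$ in the role of leader in \eqref{rel}, with probability at most
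\[
\frac{4\sigma}{\varrho/64}+e^{-r_0^2/64}\le\frac5N
\]
for $d\ge d_0(l)$.

Likewise, the simulated output $\hat x=(\hat y,\hat y')$ is independent of all unrecorded pairs. If $|\hat x|\le2\sqrt d$, each unrecorded index satisfies $\ip{\theta_i}{\hat y}\le-\varrho/32$ independently, with probability at most $e^{-\varrho^2/16384}\le1/(4e)$.

Let $D$ count all indices with $\ip{\theta_i}{\hat y}\le-\varrho/32$. At most $T+\sum_j|E_j|$ indices are recorded. Summing over all records,
\[
\E\big[e^{D}\mathbf 1_{\mathcal G}\mathbf 1_{\{|\hat x|\le2\sqrt d\}}\big]\le e^{N/4}\Big(eN\sum_{E\subset\{1,\dots,N\}}(5e/N)^{|E|}\Big)^T\le e^{N/4}(e^{15}N)^T\le e^{N/2}.
\]
Markov's inequality at $D=3N/4$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $T^*=N/(60+4\log N)$, and suppose that an algorithm has cost at most $T^*/10$. By Lemma \ref{Lclass}, the potential \eqref{hard} belongs to the class on $\mathcal G$. On such a potential the algorithm exceeds $T^*$ queries with probability at most $1/10$.

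Apply Lemma \ref{Lalg} to the algorithm truncated at $T^*$ queries. Since $P(\mathcal G)\ge1/2$ and $N\ge20$, there is a realization in $\mathcal G$ for which the original algorithm has
\[
P(\hat x\in S)\le\tfrac1{10}+2e^{-5}\le\tfrac14 .
\]
As $S_0\subset S$, Lemma \ref{Ltarget} shows that its total variation error is at least $1/2$.

Moreover, under any coupling with $X\sim\pi$, the event $\{X\in S_0,\ \hat x\notin S\}$ has probability at least $1/2$. On this event, either $|X-\hat x|\ge\sqrt d$, or at least $N/4$ of the products $\ip{\theta_i}{y}$ differ between the two points by at least $\varrho/32$. In both cases $|X-\hat x|\ge\varrho\sqrt N/128$. Hence
\[
W_2(\mathcal L(\hat x),\pi)\ge\frac{\varrho\sqrt N}{128\sqrt2}>\varepsilon .
\]
Every successful algorithm therefore has cost greater than $T^*/10\ge cN^*/\log d$.
\end{proof}

\section{Table of parameters}
\begin{center}
\begin{tabular}{lll}
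\toprule
Parameter & Value & Role\\
\midrule
$r$ & $(2^lL)^{-1/2}d^{1/(l+2)}$ & radius of a ball inside $\{u\le d\}$\\
$\delta$, $\Lambda$ & $c(\varepsilon/2d)^5$, $\log(2d/\delta)$ & internal tolerance of bKMC and its logarithm\\
$a$ & $\sqrt{32(d+1+\Lambda)}$ & scale of the epigraph variable\\
$B$ & $C_1d\Lambda$ & bound on the initial log-density ratio\\
$M$ & $(B/\delta)^8$ & slope of the wall\\
$\gamma$ & $c\varepsilon^2/G^2$ & step size of rTULA\\
$N$ & $\lfloor10^{-10}N^*\rfloor$ & number of hidden directions\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
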